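# Finite Rank of Improving Direction Cuts in Bilevel Optimization Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the closures obtained by repeatedly applying improving direction intersection cuts to a mixed integer bilevel linear optimization problem with an integer follower, and ask which inequalities they produce after finitely many rounds. We show that this question is decidable and is PSPACE-complete. Hardness holds for binary problems in which the linear relaxation is integral, only unit directions matter, and the closures converge to the convex hull of the bilevel feasible points. The upper bound holds for arbitrary finite families of linear disjunctions, whereas earlier characterizations of finite rank concern lattice-free families. It rests on a structure theorem: whether an inequality has finite rank depends only on its signs at an explicit finite set of vectors. Finite rank for improving solution intersection cuts is also PSPACE-complete.

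## 1 Introduction

A mixed integer bilevel linear optimization problem (MIBLP) describes a game with two moves. A *leader* fixes some variables, and a *follower* responds with an optimal solution of a problem parameterized by that choice. The leader seeks the best resulting outcome. The decision version sits at the second level $\Sigma_2^P$ of the polynomial hierarchy (Jeroslow, 1985).

General-purpose solvers drop the follower's optimality requirement and restore it by branching and cutting. Among the most effective cuts are the *improving direction intersection cuts* (IDICs) of Fischetti et al. (2018). Battista and Ralphs (2025) introduced closures and a notion of rank for this class. They showed that each closure is a polyhedron, and that the closures can stall before reaching the convex hull of the feasible points.

Stalling is not the only way to fail. An inequality can hold in the limit without holding for any single closure. In that case a pure cutting plane method may approach the optimal value without ever proving it. We ask which inequalities are reached in finitely many rounds, and how hard it is to tell. Computing successive closures will eventually confirm a positive answer, but need never confirm a negative one, so even decidability is not evident.

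### 1.1 Definitions and Notation

We consider the problem $\min\{cx+d^1y \mid (x,y)\in\mathcal F\}$ with rational data and linear relaxation
$$\mathcal P=\{(x,y)\in\mathbb R_+^{n_1}\times\mathbb R_+^{n_2}\mid A^1x+G^1y\ge b^1,\ A^2x+G^2y\ge b^2\}.$$
The set $\mathcal S$ consists of the points of $\mathcal P$ that meet the integrality requirements. The *bilevel feasible region* $\mathcal F$ consists of those $(x,y)\in\mathcal S$ for which $y$ minimizes $d^2y$ over $\{y\in\mathbb Z_+^{n_2}\mid A^2x+G^2y\ge b^2\}$.

**Assumption 1.** $\mathcal P$ is nonempty and bounded. The follower's region is also bounded, that is, $\{y\ge0\mid G^2y\ge 0\}=\{0\}$.

**Assumption 2.** The data $A^2,G^2,b^2,d^2$ are integer. All follower variables, and all leader variables that appear in the follower's constraints, are integer.

An *improving direction* is an element of $\mathcal W=\{w\in\mathbb Z^{n_2}\mid d^2w<0\}$. Those of 1-norm at most $k$ form $\mathcal W^k$. Each $w\in\mathcal W$ defines the open set
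$$\mathcal C(w)=\{(x,y)\mid A^2x+G^2(y+w)>b^2-\mathbf 1,\ y+w>-\mathbf 1\}.$$
A point of $\mathcal S$ lies in $\mathcal F$ exactly when it lies in no $\mathcal C(w)$. Using only $w\in\mathcal W^k$ gives the *$k$-opt relaxation* $\mathcal F(k)$.

The *improving solution intersection cuts* (ISICs) of Fischetti et al. (2017, 2018) use instead the sets
$$\mathcal C_{\rm IS}(y^*)=\{(x,y)\mid d^2y>d^2y^*,\ A^2x+G^2y^*>b^2-\mathbf 1\},\qquad y^*\in\mathbb Z^{n_2}_+ .$$
By Assumption 1, every $w$ or $y^*$ whose set meets $\mathcal P$ has polynomially bounded encoding length. Only finitely many of these sets therefore matter.

### 1.2 Closures and Rank

**Definition 1** (Battista and Ralphs, 2025). The *IDIC closures* are $\mathcal P^0=\mathcal P$ and
$$\mathcal P^{r+1}=\bigcap_{w\in\mathcal W}\operatorname{conv}(\mathcal P^r\setminus\mathcal C(w)).$$
The *IDIC rank* of an inequality is the least $r$ for which it is valid for $\mathcal P^r$, and is infinite if there is no such $r$. The *$k$-IDIC rank* and the *ISIC rank* are defined in the same way from $\mathcal W^k$ and from the sets $\mathcal C_{\rm IS}(y^*)$.

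Limits of such sequences are well understood (Owen and Mehrotra, 2001; Averkov, 2011; Qiu and Davarnia, 2026). Here the limit is
$$\mathcal P^\infty:=\bigcap_r\mathcal P^r=\operatorname{conv}\Big(\mathcal P\setminus\bigcup_{w\in\mathcal W}\mathcal C(w)\Big),\tag{1}$$
as also follows from Theorem 1 below. However, the limit need not be reached.

**Example 1.** The leader chooses $x\in\{0,1\}$. The follower maximizes $y_1+y_2$ over $y\in\mathbb Z^2_+$ subject to
$$s:=6-x-y_1-y_2\ge0,\qquad 2y_1+y_2\le10,\qquad y_1+2y_2\le 10 .$$
Consider a point of $\mathcal P$ with $s>0$ and, by symmetry, $y_1\le y_2$. It lies in $\mathcal C((1,0))$ if $y_1+2y_2<10$, and in $\mathcal C((2,-1))$ otherwise. No point with $s=0$ lies in any $\mathcal C(w)$. Hence $\mathcal P^\infty$ is the facet $s=0$. Its vertices are $(0,4,2)$, $(0,2,4)$, $(1,5,0)$ and $(1,0,5)$, so $\mathcal P^\infty=\operatorname{conv}(\mathcal F)$. We show in Example 2 that $s\le0$ nevertheless has infinite rank.

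Finite convergence is a classical topic in disjunctive programming. Balas (1979) proved that one pass of sequential convexification suffices for facial disjunctions. Balas, Tama and Tind (1989) characterized when one pass suffices in general. Cook, Kannan and Schrijver (1990) found an inequality of infinite split rank. Characterizations of finite rank followed in Andersen, Louveaux and Weismantel (2010), Basu, Cornuéjols and Margot (2012) and Del Pia (2012).

The last of these is the closest to our work. It treats any family of lattice-free polyhedra that contains all splits. The sets $\mathcal C(w)$ are not lattice-free and do not include the splits, so it does not apply here.

### 1.3 Contribution

Our main result is that deciding whether a given inequality has finite IDIC rank is PSPACE-complete. The same holds for $k$-IDIC rank, for every $k\ge1$, and for ISIC rank. Unless the polynomial hierarchy collapses, deciding whether these cuts can prove optimality is thus harder than solving the bilevel problem. For fixed $k$ the gap is wider, since the decision version of optimizing over $\mathcal F(k)$ is only NP-complete (Battista and Ralphs, 2025).

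The upper bound applies to any polytope and any finite list of disjunctions of linear inequalities. We show that the inequalities of finite rank form a finite union of relatively open rational polyhedral cones. Membership in this set can be decided in polynomial space, and in polynomial time when the dimension is fixed and the list is explicit. To our knowledge, decidability was not previously known in this generality.

### 1.4 Outline

Section 2 describes the cone of inequalities of finite rank. Section 3 gives the polynomial-space algorithm. Section 4 proves hardness, and Section 5 concludes.

## 2 The Cone of Finite-Rank Inequalities

### 2.1 The Cut Rule

We homogenize and work in $\mathbb R^N$, where $N=n_1+n_2+1$. A polytope $\mathcal P$ becomes the cone generated by $\mathcal P\times\{1\}$, and an inequality becomes $f\ge0$ for a linear form $f$. Lying outside $\mathcal C(w)$ then means that at least one of finitely many forms is nonnegative.

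Accordingly, a *disjunction* is a nonempty finite set $\Delta$ of rational forms. A vector $z$ *satisfies* $\Delta$ if $g(z)\ge0$ for some $g\in\Delta$. We fix an arbitrary finite family $\Lambda$ of disjunctions.

For a set $B$ of vectors or of forms, $B^*$ denotes its dual cone and $B^\perp$ its annihilator. For a polyhedral cone $K$, let
$$T_\Delta(K)=\sum_{g\in\Delta}\big(K\cap\{g\ge0\}\big),\qquad T(K)=K\cap\bigcap_{\Delta\in\Lambda}T_\Delta(K),\qquad D(K)=\bigcup_{r\ge0}\big(T^r(K)\big)^* .$$
In the bilevel setting, $T^r(K)$ is the cone over $\mathcal P^r$, so $D(K)$ is the set of inequalities of finite rank. It is a convex cone but need not be closed. Note that $K'\subseteq K$ implies $D(K)\subseteq D(K')$.

For a convex cone $D$ and $f\in D$, the *face of $D$ generated by $f$* is
$$\Phi=\{e\in D\mid f-\epsilon e\in D\text{ for some }\epsilon>0\}.$$
We use the following standard facts (Rockafellar, 1970).

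- The form $f$ lies in the relative interior $\operatorname{ri}\Phi$.
- If a sum of elements of $D$ lies in $\Phi$, then so does each summand.
- We have $\Phi=D\cap\operatorname{span}\Phi$. Hence a strictly larger face has larger dimension.

We also use the dual description of the relative interior:
$$e\in\operatorname{ri}\Phi\iff e=0\text{ on }\Phi^\perp\ \text{ and }\ e>0\text{ on }\Phi^*\setminus\Phi^\perp.\tag{2}$$

We say that a convex cone $D$ is *closed under the cut rule* if
$$\bigcap_{g\in\Delta}(D+\mathbb R_+g)\subseteq D\qquad\text{for all }\Delta\in\Lambda.\tag{CUT}$$
The statements about faces in the next result are a dual form of the hereditary property of intersection cuts (Cornuéjols and Patil, 2026).

**Proposition 1.** *Let $K$ be a polyhedral cone.*

1. *$D(K)$ is the smallest convex cone that contains $K^*$ and is closed under the cut rule.*
2. *If $h\in D(K)$, then $D(K\cap\{h\ge0\})=D(K)$ and $D(K\cap h^\perp)=D(K)+\mathbb Rh$.*
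3. *If $\Phi$ is a face of $D(K)$, then $D(K\cap\Phi^\perp)=D(K)+\operatorname{span}\Phi$.*

*Proof.* By Farkas' lemma, $T_\Delta(K)^*=\bigcap_{g\in\Delta}(K^*+\mathbb R_+g)$ and $T(K)^*=K^*+\sum_\Delta T_\Delta(K)^*$. The cones $T^r(K)^*$ increase and each $\Delta$ is finite. This gives part 1, which in turn gives the first identity of part 2.

In the second identity, the inclusion $\supseteq$ is clear. For the reverse inclusion, it suffices to show that $D(K)+\mathbb Rh$ is closed under the cut rule. Suppose that $f\in D(K)+\mathbb Rh+\mathbb R_+g$ for all $g\in\Delta$. For large $\mu$, we then have $f+\mu h\in D(K)+\mathbb R_+g$ for all $g\in\Delta$. Hence $f+\mu h\in D(K)$.

Part 3 follows by applying part 2 successively to a basis of $\operatorname{span}\Phi$ chosen from $\Phi$. ∎

### 2.2 Persistent Pairs

We next isolate the obstruction to finite rank.

**Definition 2.** Let $L$ be a subspace and let $u\in K+L$. The pair $(L,u)$ is *persistent for $K$* if every $\Delta\in\Lambda$ contains a form $g$ such that

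- (i) $-g\notin D(K\cap L)$, or
- (ii) $g\in L^\perp$ and $g(u)\ge0$.

Informally, the relaxation protrudes from $L$ in direction $u$, and no single disjunction can remove the whole protrusion. The next result abstracts the kind of argument used by Cook, Kannan and Schrijver (1990).

**Proposition 2.** *If $(L,u)$ is persistent for $K$, then $f(u)\ge0$ for every $f\in D(K)\cap L^\perp$.*

*Proof.* List the disjunctions cyclically as $\Delta_1,\Delta_2,\dots$, and put $K_0=K$ and $K_t=T_{\Delta_t}(K_{t-1})$. By monotonicity, $T^t(K)\subseteq K_t$ and $K_{r|\Lambda|}\subseteq T^r(K)$. It therefore suffices to show that every $K_t$ meets $u+L$.

This holds for $t=0$. Let $z\in K_t\cap(u+L)$, and choose $g\in\Delta_{t+1}$ as in Definition 2. In case (ii), we have $g(z)\ge0$, so $z\in K_{t+1}$. In case (i), some $p\in T^t(K\cap L)\subseteq K_t\cap L$ has $g(p)>0$. Then $z+\mu p\in K_{t+1}\cap(u+L)$ for large $\mu$. ∎

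**Example 2.** In Example 1, every $w\in\mathcal W$ has $w_1+w_2\ge1$. Hence $2w_1+w_2\ge2$ or $w_1+2w_2\ge2$. In the first case, the point $(0,4,2)$ strictly violates an inequality of $\mathcal C(w)$, and in the second case $(0,2,4)$ does. These points have $s=0$ and are never cut off. Thus condition (i) holds with $L=s^\perp$ for every disjunction. Taking any $u\in K$ with $s(u)>0$ shows that $-s\notin D(K)$.

### 2.3 The Structure of Faces

Fix a finite set $\mathcal G=-\mathcal G$ of rational forms that spans the dual space and contains every $\Delta\in\Lambda$. A *$\mathcal G$-cone* is a cone defined by inequalities $g\ge0$ with $g\in\mathcal G$. A *flat* is an intersection of kernels of forms in $\mathcal G$, the whole space included.

Let $V$ be the finite set of primitive integer vectors that lie in one-dimensional flats. Every $\mathcal G$-cone is generated by the vectors of $V$ that it contains. Indeed, fixing a weak sign for each form in $\mathcal G$ divides it into pointed cones, and the extreme rays of these cones lie in one-dimensional flats.

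From now on, $K$ is a $\mathcal G$-cone. The main result of this section is that persistent pairs determine every face of $D(K)$ up to closure.

**Theorem 1.** *Let $\Phi$ be a face of $D(K)$. Then $\Phi^*$ is generated by the finite set*
$$V(\Phi)=\{v\in V\mid (L',v)\text{ is persistent for }K\text{ for some flat }L'\subseteq\Phi^\perp\}.$$

*Proof.* Write $D=D(K)$, $L=\Phi^\perp$ and $U=\operatorname{cone}V(\Phi)$, and let $f$ generate $\Phi$. Then $L^\perp=\operatorname{span}\Phi$. Proposition 2 gives $U\subseteq\Phi^*$. We prove the reverse inclusion by downward induction on $\dim\Phi$, so we may assume the theorem for all strictly larger faces.

Call $\Delta$ *tight* if condition (i) fails for all its members. By Proposition 1, this means that $-g\in D+\operatorname{span}\Phi$ for all $g\in\Delta$. Since $f\in\operatorname{ri}\Phi$, we may scale $f$ so that $f-g\in D$ for every member $g$ of every tight disjunction.

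For such $g$, let $\Phi_g$ be the face generated by $2f-g$. It contains $f$ and $f-g$, so $\Phi\subseteq\Phi_g$ and $g\in\operatorname{span}\Phi_g$. If $g\in L^\perp$, then $\Phi_g=\Phi$. Otherwise $\Phi_g$ is strictly larger. Since $V(\Phi_g)\subseteq V(\Phi)$, the induction hypothesis gives
$$\Phi_g^*\subseteq U\qquad\text{whenever }g\notin L^\perp.\tag{3}$$
We also record that
$$(K+L)^*=K^*\cap L^\perp\subseteq\Phi,\qquad\text{and hence}\qquad\Phi^*\subseteq K+L.\tag{4}$$

*Step 1: $U$ contains $L$ and every $u$ for which $(L,u)$ is persistent.*

Suppose first that some tight $\Delta$ is disjoint from $L^\perp$. Then no pair $(L,u)$ is persistent. Let $e\in\bigcap_{g\in\Delta}\operatorname{span}\Phi_g$. For large $\mu$, we have $\mu(2f-g)\pm e\in D$ for all $g\in\Delta$. The cut rule gives $2\mu f\pm e\in D$. These two forms sum to an element of $\Phi$, so both lie in $\Phi$, and therefore $e\in L^\perp$. Taking annihilators and using (3), we obtain
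$$L\subseteq\sum_{g\in\Delta}\Phi_g^\perp\subseteq U.$$

Suppose instead that every tight $\Delta$ meets $L^\perp$. Each element of $(K+L)^*$ is a positive combination of forms in $\mathcal G\cap K^*$, and by (4) these forms lie in $\Phi$. Thus $K+L$ is defined by forms in $\mathcal G\cap L^\perp$.

It follows that if all forms in $\mathcal G\cap L^\perp$ vanish at $u$, then both $(L,u)$ and $(L,-u)$ are persistent. Proposition 2 then gives $u\in\Phi^\perp=L$. Hence $L$ is a flat. The set of $u$ for which $(L,u)$ is persistent contains $L$ and is a finite union of $\mathcal G$-cones. Each of these cones is generated by vectors of $V(\Phi)$, which completes Step 1.

*Step 2: $\Phi^*\subseteq U$.*

The cone $\Phi^*/L$ is closed and pointed, so it is generated by its extreme rays. Let $u+L$ span one of them. Since $L\subseteq U$, it suffices to show that $u\in U$. By Step 1, we may assume that $(L,u)$ is not persistent. As $u\in K+L$ by (4), there is a tight $\Delta$ such that
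$$g(u)<0\qquad\text{for all }g\in\Delta\cap L^\perp.\tag{5}$$

Define
$$Z_g=L+\big(\Phi_g^*\cap\{g\ge0\}\big),\qquad Z=\sum_{g\in\Delta}Z_g\subseteq\Phi^*.$$
Each $Z_g$ is closed. It equals $\Phi^*\cap\{g\ge0\}$ if $g\in L^\perp$, and it is polyhedral by induction otherwise. A finite sum of closed subcones of the closed pointed cone $\Phi^*/L$ is closed, so $Z$ is closed.

We claim that every $e\in L^\perp$ that is positive on $Z\setminus L$ belongs to $\Phi$. Fix $g\in\Delta$, and suppose that the half-line $e-\mathbb R_+g$ misses $\Phi_g$. Separating these two sets within $\operatorname{span}\Phi_g$ gives a vector $z\in\Phi_g^*\setminus\Phi_g^\perp$ with
$$e(z)-\lambda g(z)\le0\qquad\text{for all }\lambda\ge0.$$
Thus $g(z)\ge0$ and $e(z)\le0$. The first inequality gives $z\in Z$, and the second then forces $z\in L$. But now $(2f-g)(z)=-g(z)\le0$, which contradicts (2) for $\Phi_g$. Hence $e\in D+\mathbb R_+g$ for all $g\in\Delta$. The cut rule gives $e\in D\cap L^\perp=\Phi$, as claimed.

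For $e\in Z^*$ and $\epsilon>0$, the claim applies to $e+\epsilon f$. So $Z^*$ lies in the closure of $\Phi$, and therefore $\Phi^*=Z$. By extremality, $u\in Z_g$ for some $g\in\Delta$. By (5), this $g$ is not in $L^\perp$. Then $u\in L+\Phi_g^*\subseteq U$ by (3). ∎

For pointed $K$, the face $\Phi=D(K)$ has $\Phi^\perp=\{0\}$. The pair $(\{0\},v)$ is persistent exactly when $v$ lies in $K$ and satisfies every disjunction. This case of Theorem 1 is the limit formula (1). The remaining faces determine which inequalities that support the limit are actually reached.

A *cell* is a maximal set of forms that have the same sign ($+$, $0$ or $-$) at each $v\in V$.

**Corollary 1.** *$D(K)$ is a union of cells.*

*Proof.* Let $f\in D(K)$ generate $\Phi$, and let $f'$ lie in the cell of $f$. By (2), $f$ vanishes on $V(\Phi)\cap\Phi^\perp$ and is positive on the rest of $V(\Phi)$. The same holds for $f'$. By Theorem 1, both forms are then nonnegative on $\Phi^*$ and vanish at the same points of it. So $f'\in\operatorname{ri}\Phi$ by (2). ∎

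The next consequence is what permits recursion on the dimension.

**Corollary 2.** *Let $h\in K^*$. Then $f-\epsilon h\in D(K)$ for some $\epsilon>0$ if and only if*

1. *$f\in D(K\cap h^\perp)$, and*
2. *$f(v)>0$ for every persistent pair $(L,v)$ in which $L\subseteq f^\perp\cap h^\perp$ is a flat, $v\in V$ and $h(v)>0$.*

*Proof.* (⇒) We have $f\in D(K)\subseteq D(K\cap h^\perp)$. Condition 2 follows by applying Proposition 2 to $f-\epsilon h$.

(⇐) By Proposition 1, $f+\mu h\in D(K)$ for some $\mu$. Let $\Phi$ be the face generated by $f+(\mu+1)h$. It contains $h$ and $f+\mu h$, so $\Phi^\perp\subseteq f^\perp\cap h^\perp$.

Let $v\in V(\Phi)\setminus\Phi^\perp$. If $h(v)>0$, then $f(v)>0$ by condition 2. Otherwise $h(v)=0$, and $f(v)=(f+(\mu+1)h)(v)>0$ by (2). Theorem 1 and (2) now give $f\in\operatorname{ri}\Phi$. Hence $f-\epsilon h\in\Phi$ for small $\epsilon>0$. ∎

## 3 A Polynomial-Space Algorithm

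### 3.1 Short Derivations

Corollary 1 leaves finitely many cases, but there are too many cells to store. We now show that progress can always be made by a derivation of depth at most $N+1$ whose leaves are checked by Corollary 2.

A *wall* of $K$ is a form $h\in(\mathcal G\cap K^*)\setminus K^\perp$. The cone $K^*$ is generated by $K^\perp$ and the walls. For each wall $h$, we have $\dim(K\cap h^\perp)<\dim K$.

**Definition 3.** Let $E_0(K)$ be the set of $f$ such that $f-\epsilon h\in D(K)$ for some wall $h$ and some $\epsilon>0$. Let $E_{j+1}(K)$ consist of $E_j(K)$ and all $f$ for which there is a $\Delta\in\Lambda$ such that each $g\in\Delta$ satisfies
$$f\in K^\perp+\mathbb R_+g\qquad\text{or}\qquad f-\epsilon g\in E_j(K)\ \text{ for all sufficiently small }\epsilon>0.$$
Put $E(K)=E_{N+1}(K)$.

Definition 3 can be read as a game in which one player names a disjunction and the other names one of its terms. By the cut rule, $E(K)\subseteq D(K)$.

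**Theorem 2.** *Either $D(K)=K^\perp\cup E(K)$, or $E(K)$ contains a form in $\mathcal G\setminus K^*$.*

*Proof.* Call $e$ a *strict cut* from a cone $B$ if, for some $\Delta$, we have $e\in(B\setminus K^\perp)+\mathbb R_+g$ for all $g\in\Delta$. Let $D_0=K^*$, and let $D_{t+1}$ be the convex cone generated by $D_t$ and the strict cuts from $D_t$. The cone $D'=\bigcup_tD_t$ is contained in $D(K)$ and contains all strict cuts from itself.

*Step 1: $D'\setminus K^\perp\subseteq E_N(K)$.*

Let $f\in D'\setminus K^\perp$ generate the face $\Phi$ of $D'$. We show by induction on $j$ that $\dim\Phi\ge N-j$ implies $f\in E_j(K)$. Let $t$ be least with $D_t\cap\Phi\not\subseteq K^\perp$. If $t=0$, then $\Phi$ contains a wall, so $f\in E_0(K)$.

If $t>0$, then $\Phi$ contains a strict cut $e$ from $D_{t-1}$. For each $g$ in the corresponding disjunction, write $e=d_g+\lambda_gg$ with $d_g\in D_{t-1}\setminus K^\perp$ and $\lambda_g\ge0$. The minimality of $t$ gives $d_g\notin\Phi$, and hence $\lambda_g>0$. For small $\delta>0$, we have $f-\delta e\in\operatorname{ri}\Phi$ and
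$$f-\delta\lambda_gg=(f-\delta e)+\delta d_g\in D'\setminus K^\perp .$$
This form generates a face containing both $\Phi$ and $d_g$, which therefore has larger dimension than $\Phi$. For $j=0$ this is impossible. For $j>0$, the form lies in $E_{j-1}(K)$ by induction, so $f\in E_j(K)$.

*Step 2: the remaining cuts.*

If $D'$ is closed under the cut rule, then $D'=D(K)$ by Proposition 1, and the first alternative holds. Otherwise, for some $\Delta$, the convex cone
$$M=\bigcap_{g\in\Delta}(D'+\mathbb R_+g)$$
strictly contains $D'$. An element of $M\setminus D'$ is not a strict cut from $D'$, so
$$M\setminus D'\subseteq\bigcup_{g\in\Delta}(K^\perp+\mathbb R_+g).\tag{6}$$
Since $K^\perp$ is a subspace of $D'$, some $g_0\in\Delta$ itself lies in $M\setminus D'$. In particular, $g_0\in\mathcal G\setminus K^*$. We show that $g_0\in E(K)$.

Let $g\in\Delta$ satisfy $g_0\notin K^\perp+\mathbb R_+g$. Since $g_0\in M\setminus D'$, we have $g_0-\lambda g\in D'$ for some $\lambda>0$. The forms $g_0$ and $g$ are linearly independent modulo $K^\perp$. Otherwise $g\equiv-\gamma g_0$ with $\gamma\ge0$, which would give $(1+\lambda\gamma)g_0\in D'$.

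Consequently, for small $\epsilon>0$, the form $g_0-\epsilon g$ avoids the right-hand side of (6), which consists of finitely many rays modulo $K^\perp$. It lies in $M$ by convexity. It therefore lies in $D'\setminus K^\perp$, and so in $E_N(K)$ by Step 1. Hence $g_0\in E_{N+1}(K)$. ∎

### 3.2 The Algorithm

**Algorithm 1.** Deciding whether $f\in D(K)$.

1. If $f\in K^*$ or $f\in E(K)$, return *finite*.
2. If some $g\in\mathcal G\setminus K^*$ lies in $E(K)$, replace $K$ by $K\cap\{g\ge0\}$ and go to line 1.
3. Return *infinite*.

**Theorem 3.** *Deciding whether a rational inequality has finite IDIC, $k$-IDIC or ISIC rank is in PSPACE. The same holds for a rational polytope with an explicit list of disjunctions. In the latter case, the problem is solvable in polynomial time when the dimension is fixed.*

*Proof.* Let $\mathcal G$ consist of the forms in the disjunctions, the forms defining the initial cone (including the homogenizing coordinate), and their negatives.

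*Correctness.* Line 2 preserves $D(K)$ by Proposition 1. It enlarges $\mathcal G\cap K^*$, so it is executed at most $|\mathcal G|$ times. Line 1 is correct because $E(K)\subseteq D(K)$, and line 3 is correct by Theorem 2.

*Representation.* In the bilevel setting, $\Lambda$ and $\mathcal G$ may be exponentially large. However, their members have polynomial encoding length and can be enumerated in polynomial space. The same is then true of flats, each given by at most $N$ forms, and of the vectors in $V$.

As $w$ or $y^*$ varies, only the right-hand sides of the inequalities change. A $\mathcal G$-cone inside the initial cone can therefore be stored by keeping the strongest right-hand side for each of polynomially many left-hand sides. For an explicit list, we simply store a subset of $\mathcal G$.

Every cell has a representative of polynomial encoding length. To see this, replace its sign conditions by $f(v)\ge1$, $f(v)=0$ or $f(v)\le-1$. The resulting polyhedron is nonempty, and each of its constraints has polynomial length. It thus contains a point of polynomial length, regardless of the number of constraints (Schrijver, 1986, Theorem 10.2).

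*Testing membership in $E(K)$.* For small $\epsilon>0$, the sign of $(f-\epsilon g)(v)$ is that of $f(v)$ if $f(v)\ne0$, and that of $-g(v)$ otherwise. So the cell of $f-\epsilon g$ depends only on $g$ and the cell of $f$. A short representative of it can be found by enumeration.

By Corollary 1, it follows that $E_0(K)$ is a union of cells. The set $K^\perp+\mathbb R_+g$ is also a union of cells, because it is the dual of the $\mathcal G$-cone $\operatorname{span}K\cap\{g\ge0\}$. By induction, each $E_j(K)$ is a union of cells. We may therefore evaluate Definition 3 by a depth-first search of depth $N+1$ on short representatives.

Membership in $E_0(K)$ is tested by enumerating the walls $h$ and the pairs $(L,v)$ of Corollary 2. Besides linear programming, this requires only membership tests for $D(K\cap h^\perp)$ and for $D(K\cap L)$ with $L\subseteq h^\perp$. These are recursive calls of Algorithm 1 on $\mathcal G$-cones of smaller dimension. The stack thus holds $O(N^2)$ frames, each of polynomial size.

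*Fixed dimension.* For an explicit list and fixed $N$, there are polynomially many forms in $\mathcal G$, flats, and vectors in $V$. We may use $f-\epsilon g$ itself as the representative, with $\epsilon$ below every positive ratio $|f(v)/g(v)|$ for $v\in V$. The recursion has constant depth and polynomial branching, so it takes polynomial time. ∎

**Corollary 3.** *Whether $\mathcal P^r=\mathcal P^\infty$ for some $r$ can be decided in polynomial space.*

*Proof.* The limit cone $Q$ is generated by the vectors of $V\cap K$ that satisfy all disjunctions. Thus $Q^*$ is finitely generated and is a union of cells. The limit is reached exactly when $Q^*\subseteq D(K)$. We check this on all short representatives. ∎

## 4 Hardness

### 4.1 The Construction

Let $\Psi=Q_1x_1\cdots Q_nx_n\,\psi(x)$ be a quantified Boolean formula with $\psi$ in disjunctive normal form. Deciding whether $\Psi$ is true is PSPACE-complete (Stockmeyer and Meyer, 1973). We may assume that $\psi$ has at least two terms, each nonempty and without repeated variables.

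For $1\le i\le n+1$, a *prefix* $a\in\{0,1\}^{i-1}$ is *true* or *false* according to the value of the formula that remains after substituting it. Put
$$\delta_{i,0}=x_i,\qquad\delta_{i,1}=1-x_i,\qquad\delta_a=\sum_{l<i}\delta_{l,a_l}.$$

The leader chooses $x\in\{0,1\}^n$. The follower's variables are divided into groups $J_1,\dots,J_{n+1}$, with slacks
$$s_i=1-\sum_{j\in J_i}y_j .$$
Each index $j$ carries a set of affine functions, which we call its *tests*.

- If $Q_i=\exists$, then $J_i$ has one index for each $b\in\{0,1\}$. Its only test is $s_{i+1}-\delta_{i,b}$.
- If $Q_i=\forall$, then $J_i$ has two indices. Each has both tests $s_{i+1}-\delta_{i,0}$ and $s_{i+1}-\delta_{i,1}$.
- The group $J_{n+1}$ has one index for each term of $\psi$. It has the test $\delta_{l,b}$ for each literal "$x_l=b$" of that term.

The leader maximizes $s_1$. The follower maximizes $\sum_jy_j$ over nonnegative integer vectors subject to
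$$s_i\ge0\quad(1\le i\le n+1),\qquad 2y_j+\tau\le3\quad(\tau\text{ a test of }j).\tag{7}$$

**Proposition 3.** *This instance has the following properties.*

1. *For $j\in J_i$, a point of $\mathcal P$ lies in $\mathcal C(e_j)$ if and only if $s_i>0$ and $2y_j+\tau<2$ for all tests $\tau$ of $j$.*
2. *For each $w\in\mathcal W$, there is a $j$ with $\mathcal P\cap\mathcal C(w)\subseteq\mathcal C(e_j)$. Hence the IDIC and $k$-IDIC closures coincide for every $k\ge1$.*
3. *The polytope $\mathcal P$ is integral, $\mathcal F(1)=\mathcal F$, and $\mathcal P^\infty=\operatorname{conv}(\mathcal F)$ is the face $s_1=\dots=s_{n+1}=0$.*

*Proof.* (1) Adding the unit vector $e_j$ lowers $s_i$ by one. It raises the left-hand side of each test row of $j$ by two, and it tightens no other constraint.

(2) Let $\sigma_i=\sum_{j\in J_i}w_j$. Since $w$ is improving, there is a largest $i$ with $\sigma_i\ge1$. Choose $j\in J_i$ with $w_j\ge1$, and let $(x,y)\in\mathcal P\cap\mathcal C(w)$. Then $s_i-\sigma_i>-1$, so $s_i>0$.

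Moving along $w$ changes each test $\tau$ of $j$ by $-\sigma_{i+1}\ge0$ if $i\le n$, and leaves it unchanged if $i=n+1$. Hence $2(y_j+1)+\tau<4$, and part 1 applies.

(3) Every test is at most one when $x\in[0,1]^n$ and $y\ge0$. So the test rows are implied by the other constraints, and $\mathcal P$ is a product of a cube and standard simplices.

If $s_i>0$, then some $j\in J_i$ has $y_j<1/2$, because $|J_i|\ge2$. The point then lies in $\mathcal C(e_j)$. By parts 1 and 2, the stated face is exactly the set of points of $\mathcal P$ that lie in no $\mathcal C(w)$, and also the set of those that lie in no $\mathcal C(e_j)$. The claims follow from formula (1) and the integrality of this face. ∎

### 4.2 The Rank of the Objective Inequality

The leader's optimal value is zero for every $\Psi$. The formula determines only whether the cuts can prove this.

**Theorem 4.** *The inequality $s_1\le0$ has IDIC rank at most $n+1$ if $\Psi$ is true, and infinite IDIC rank if $\Psi$ is false.*

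*Proof.* *True formulas.* We show by downward induction on $i$ that, for each true prefix $a\in\{0,1\}^{i-1}$, the inequality $s_i\le\delta_a$ is valid for $\mathcal P^{n+2-i}$.

We first find an index $j\in J_i$ all of whose tests satisfy $\tau\le\delta_a$ on $\mathcal P^{n+1-i}$. For $i=n+1$, take a term satisfied by $a$. For $i\le n$, the truth of $a$ gives an index $j$ such that $(a,b)$ is true for each of its tests $s_{i+1}-\delta_{i,b}$. The induction hypothesis then gives $s_{i+1}-\delta_{i,b}\le\delta_a$.

By Proposition 3, a point of $\mathcal P^{n+1-i}\setminus\mathcal C(e_j)$ either has $s_i=0$ or satisfies, for some test $\tau$ of $j$,
$$2s_i\le2(1-y_j)\le\tau\le\delta_a.\tag{8}$$
In both cases $s_i\le\delta_a$, which completes the induction. The empty prefix gives the first assertion.

*False formulas.* By Proposition 3, we may take $\Lambda$ to consist of the disjunctions
$$\Delta_j=\{-s_l\}\cup\{2y_j+\tau-2\mid\tau\text{ a test of }j\},\qquad j\in J_l,\quad 1\le l\le n+1,$$
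where affine functions are read as homogenized forms.

A *position* $\pi$ of length $i-1$ consists of a false prefix $a\in\{0,1\}^{i-1}$ and indices $j_l\in J_l$ for $l<i$. Let $K_\pi$ be the cone over the face of $\mathcal P$ on which $x_l=a_l$ and $y_{j_l}=1$ for all $l<i$. Every false prefix of length less than $n$ has a false extension. So $\pi$ extends to a position of any greater length up to $n$.

We show by downward induction on $i$ that $-s_i\notin D(K_\pi)$. Let $L=\operatorname{span}K_\pi\cap s_i^\perp$, and choose $u\in K_\pi$ with $s_i(u)>0$. By Proposition 2, it suffices to show that $(L,u)$ is persistent for $K_\pi$. Consider $\Delta_j$ with $j\in J_l$.

- Suppose that $l<i$. The form $-s_l$ vanishes on $\operatorname{span}K_\pi$, so condition (ii) holds.

- Suppose that $i\le l\le n$. Extend $\pi$ to length $l-1$, with prefix $a'$. For either quantifier, $j$ has a test $\tau=s_{l+1}-\delta_{l,b}$ such that $(a',b)$ is false. Extend once more, by $b$ and $j$, to a position $\pi'$. Then $K_{\pi'}\subseteq K_\pi\cap L$, and the form $g=2y_j+\tau-2$ equals $s_{l+1}$ on $K_{\pi'}$. By induction, $-g\notin D(K_{\pi'})$. Hence $-g\notin D(K_\pi\cap L)$, so condition (i) holds.

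- Suppose that $l=n+1$. Extend $\pi$ to length $n$ and set $y_j=1$. This defines a point of $\mathcal F$ in $K_\pi\cap L$, which is never cut off. Term $j$ is false there, so $2y_j+\tau-2=1$ for one of its tests. Again condition (i) holds.

If $\Psi$ is false, the empty position gives the second assertion. ∎

**Corollary 4.** *Deciding finiteness of the rank of an inequality is PSPACE-complete for IDICs, for $k$-IDICs with any fixed $k\ge1$, and for ISICs. This holds even when all variables are binary and the inequality is valid for $\mathcal F$.*

*Proof.* By Theorems 3 and 4 and Proposition 3, only hardness for ISICs remains. Form a new instance in which the leader chooses a binary point $(x,y)\in\mathcal P$. The follower chooses an integer vector $w\ge0$ that maximizes $\omega=\sum_jw_j$, subject to $(x,y+w)$ satisfying (7). The follower's optimal value is $\sum_is_i$, so $s_1\le\omega$ is valid.

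The face $w=0$ of the new relaxation is a copy of $\mathcal P$. On this face, $\mathcal C_{\rm IS}(w^*)$ agrees with $\mathcal C(w^*)$ for $w^*\ne0$ and is empty for $w^*=0$. The $r$th ISIC closure therefore contains $\mathcal P^r\times\{0\}$. So $s_1\le\omega$ has infinite rank if $\Psi$ is false.

A point outside $\mathcal C_{\rm IS}(e_j)$ satisfies either $\omega\ge1\ge s_i$ or $(x,y)\notin\mathcal C(e_j)$. The first part of the proof of Theorem 4 thus applies with $\delta_a+\omega$ in place of $\delta_a$. So the rank is at most $n+1$ if $\Psi$ is true. ∎

The test rows in (7) are redundant for $\mathcal P$, but hardness does not depend on this. Add a binary leader variable $x_0$ to the left-hand side of each of them. Each test row then excludes a binary point that satisfies all other constraints. The face $x_0=0$ is the original instance, so $s_1\le x_0$ has infinite rank when $\Psi$ is false. When $\Psi$ is true, the same induction proves $s_i\le\delta_a+x_0$, with (8) replaced by $2s_i\le\tau+x_0\le\delta_a+2x_0$.

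## 5 Conclusions

The limit of the IDIC closures depends only on which points the bilevel free sets cover. Finite convergence depends on whether a single set can remove an entire protrusion of the relaxation, and this in turn depends on what can be derived in lower dimension. We have shown that this recursion can be evaluated in polynomial space and that it can express any quantified Boolean formula.

Our results concern integer followers and the closures of Definition 1, without branching or integrality cuts. The infinite-rank statements apply in particular to intersection cuts read from simplex bases, since those cuts are valid for the closures. We have not determined the complexity of finite rank when only such cuts are allowed. The exact complexity of deciding whether the whole sequence reaches its limit also remains open, with Corollary 3 giving an upper bound.

## References

- K. Andersen, Q. Louveaux and R. Weismantel (2010). An analysis of mixed integer linear sets based on lattice point free convex sets. *Math. Oper. Res.* 35.
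- G. Averkov (2011). On finite generation and infinite convergence of generalized closures from the theory of cutting planes. arXiv:1106.1526.
- E. Balas (1979). Disjunctive programming. *Ann. Discrete Math.* 5.
- E. Balas, J. M. Tama and J. Tind (1989). Sequential convexification in reverse convex and disjunctive programming. *Math. Program.* 44.
- A. Basu, G. Cornuéjols and F. Margot (2012). Intersection cuts with infinite split rank. *Math. Oper. Res.* 37.
- F. Battista and T. K. Ralphs (2025). Improving directions in mixed integer bilevel linear optimization. arXiv:2511.03566.
- W. Cook, R. Kannan and A. Schrijver (1990). Chvátal closures for mixed integer programming problems. *Math. Program.* 47.
- G. Cornuéjols and V. Patil (2026). A hereditary property of cutting plane procedures. arXiv:2609.02038.
- A. Del Pia (2012). On the rank of disjunctive cuts. *Math. Oper. Res.* 37.
- M. Fischetti, I. Ljubić, M. Monaci and M. Sinnl (2017). A new general-purpose algorithm for mixed-integer bilevel linear programs. *Oper. Res.* 65.
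- M. Fischetti, I. Ljubić, M. Monaci and M. Sinnl (2018). On the use of intersection cuts for bilevel optimization. *Math. Program.* 172.
- R. G. Jeroslow (1985). The polynomial hierarchy and a simple model for competitive analysis. *Math. Program.* 32.
- J. H. Owen and S. Mehrotra (2001). A disjunctive cutting plane procedure for general mixed-integer linear programs. *Math. Program.* 89.
- J. Qiu and D. Davarnia (2026). Intersection cuts for mixed-integer nonlinear programs via decision-diagram-free sets. arXiv:2611.19197.
- R. T. Rockafellar (1970). *Convex Analysis.* Princeton University Press.
- A. Schrijver (1986). *Theory of Linear and Integer Programming.* Wiley.
- L. J. Stockmeyer and A. R. Meyer (1973). Word problems requiring exponential time. *Proc. 5th STOC.*
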